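# Robust Bidding in Core-Selecting Auctions: Arbitrary Valuations and a Sharp Comparison with Truthful Reporting

Claude

*Autonomous unpublished manuscript*

A bidder in a core-selecting combinatorial auction knows only that her rivals' bids lie in an uncertainty set, and she maximizes her worst-case payoff. Nguyen, Pekeč, and Xu solved this problem for single-minded and certain double-minded bidders. We show that their minimax equality holds for every valuation, uncertainty set, and core-selecting rule. When ties favor the bidder, it is optimal to subtract her worst-case VCG payoff from her value for every bundle. Our main result compares this policy with truthful reporting under the nearest-VCG rule. With at most $k$ winners, the policy earns at least a fraction $4/(\sqrt k+3)$ of the truthful payoff at every realization, and at least the whole truthful payoff if $k\le 3$. The fraction is best possible for every perfect square $k\ge 9$, even among randomized robust policies with arbitrary package bids. Already with four items, every robust policy can be strictly worse than truthful reporting at some realization. The analysis also disproves Abhishek and Hajek's conjecture that a winner's quadratic core price rises no faster than her bid.

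*Key words:* market design, core-selecting auctions, robust optimization, profit-target bidding

## 1. Introduction

Core-selecting auctions are used to sell spectrum licenses and other goods whose values depend on how they are combined. They are not incentive compatible, so each participant must decide how far to depart from her true values. A participant without a reliable distribution of her rivals' bids can specify a set of plausible bids and maximize her worst-case payoff over that set.

Nguyen, Pekeč, and Xu (henceforth NPX) develop this approach and obtain two conclusions. First, they prove a minimax equality and derive a robust policy in three cases: a single-minded bidder, a bidder with nested target bundles whose truthful allocation does not depend on the rivals' bids, and a double-minded bidder in a three-bidder, two-item market with box uncertainty. Second, for a single-minded bidder in that small market, they prove that their policy earns at least as much as truthful reporting at every realization. In larger markets they compare the two by simulation. This leaves open how a general bidder should bid, and whether worst-case protection ever comes at a cost relative to truthful reporting. We answer both questions, assuming, as NPX do, that ties favor the bidder.

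In Section 3, we remove the restrictions on the valuation and the uncertainty set. Under every core-selecting rule, the optimal guarantee is the bidder's worst-case VCG payoff $\pi^*$, and she attains it by shading every value by $\pi^*$. The proof is a short application of classical profit-target bids.

Section 4 contains the main results. Under the nearest-VCG rule with at most $k$ winners, this policy satisfies, at every realization,

$$-\frac{\sqrt k-1}{4}\,\pi^*\ \le\ \text{robust payoff}-\text{truthful payoff}\ \le\ \max\Big\{1,\frac{\sqrt k+1}{4}\Big\}\,\pi^*.$$

For $k\le3$, the difference is never negative. For each perfect square $k\ge4$, we construct a market with $k$ items in which *every* robust policy suffers exactly the loss on the left at some realization. Thus the second conclusion of NPX, that some robust policy is never worse than truthful reporting, extends to three winners and fails for four. The bound on the right is attained for every perfect square $k\ge16$. The examples attaining it disprove a conjecture of Abhishek and Hajek (2012).

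In Section 5, we randomize the profit target to obtain guarantees that grow with the realized VCG payoff. For minimum-revenue rules with at least four bidders and three items, no policy has better guarantees of this kind, over the range of VCG payoffs specified there.

Section 1.1 discusses earlier work, Section 2 sets out the model, and Section 6 concludes. Proofs are in the Appendix.

### 1.1. Related literature

**Profit-target bids.** Bids that subtract a constant from every value go back to Bernheim and Whinston (1986) and are central in Ausubel and Milgrom (2002). Day and Milgrom (2008) show that such a bid, with the VCG payoff as the constant, is a best reply to known rival bids in a core-selecting auction. Proposition 1 applies their idea to an entire uncertainty set. Inflated bids on unwanted bundles can also be profitable (Beck and Ott 2013, Bosshard and Seuken 2020), and the policy of NPX uses one. Our impossibility results therefore allow arbitrary package bids.

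**Sensitivity of core payments.** The nearest-VCG rule is due to Day and Cramton (2012). Bosshard et al. (2018) give a six-winner example in which a single-minded bidder lowers her payment by raising her bid. Fritsch et al. (2022) rule this out when all bidders are single-minded and every winning allocation has at most three winners. Our three-winner statement extends theirs to uniform shading of arbitrary bids, and our four-winner example shows that their threshold is exact.

Following Erdil and Klemperer (2010), Abhishek and Hajek (2012) study how fast a winner's price rises with her bid. They prove that the slope is at most one in star networks, both for projection onto the whole core and for its minimum-revenue variant, and they conjecture this bound in general for the former. We use two features of their star-network analysis: a change in the bid moves only the reference point and one individual rationality constraint, and a minimum-revenue rule can make the central bidder pay her bid. We know of no earlier sharp bounds in terms of $k$.

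**Robust bidding and pricing.** Kasberger and Schlag (2024) and Kumar and Mouchtaki (2025) study regret in single-item first-price auctions. The distributions and constants in Corollary 2 come from robust monopoly pricing (Bergemann and Schlag 2008, Eren and Maglaras 2010), and similar random shading appears in Syrgkanis and Tardos (2013). Our contribution in Section 5 is the converse that makes these constants optimal in minimum-revenue core-selecting auctions.

## 2. Model

There is a set $M$ of $m$ items and a set $N$ of $n$ bidders. Bidder 1 has quasi-linear preferences and a valuation $v:2^M\to\mathbb R_+$ with $v(\emptyset)=0$ and free disposal. Each rival $j$ submits $b_j:2^M\to\mathbb R_+$ with $b_j(\emptyset)=0$, and $b$ denotes the profile of rivals' bids. Bidder 1 submits $\beta:2^M\to\mathbb R$ with $\beta(\emptyset)=0$. A negative entry is never accepted and means that she does not bid on that bundle. For a vector $u$, we write $u(L)=\sum_{j\in L}u_j$. The unit vectors are $e_j$, and $\mathbf 1$ is the all-ones vector.

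**Winner determination.** An allocation gives the bidders disjoint, possibly empty, bundles $S_j$. The auctioneer chooses one with the largest total bid. Unless stated otherwise, *ties favor bidder 1*: she receives a nonempty bundle whenever some optimal allocation gives her one. Other ties are resolved arbitrarily.

Let $W_b(S)$ be the largest total bid obtainable by allocating $S$ among the rivals. Bidder 1's VCG price for $S$ and her VCG payoff are

$$P_b(S)=W_b(M)-W_b(M\setminus S),\qquad \Pi(b)=\max_{S\subseteq M}\{v(S)-P_b(S)\}.$$

The bundles she receives in optimal allocations are exactly the maximizers of $\beta(S)-P_b(S)$.

**Core-selecting payment rules.** Let $w(C)$ be the largest total bid obtainable from the bidders in $C$, and let $\Delta(L)=w(N)-w(N\setminus L)$. Bidder $j$'s *reported surplus* $u_j$ is her accepted bid minus her payment $p_j$. Revenue equals $w(N)-u(N)$, so the core is

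$$\mathcal C=\{u\in\mathbb R_+^N:\ u(L)\le\Delta(L)\text{ for all }L\subseteq N\}.$$

A *core-selecting rule* chooses a point of $\mathcal C$. A *minimum-revenue rule* chooses a maximizer of $u(N)$ over $\mathcal C$. The *nearest-VCG rule* chooses the maximizer closest in Euclidean distance to $(\Delta(j))_{j\in N}$, the vector of reported VCG surpluses.

Since $\Delta(1)=\beta(S_1)-P_b(S_1)$, every core-selecting rule satisfies

$$P_b(S_1)\le p_1\le\beta(S_1).\tag{1}$$

Since $\Delta$ is monotone, $\Delta(j)e_j\in\mathcal C$, and therefore

$$\Delta(j)=\max\{u_j:u\in\mathcal C\}.\tag{2}$$

**Robust optimization formulation.** Bidder 1's payoff is $\pi(\beta,b)=v(S_1)-p_1$, so truthful reporting earns $\pi(v,b)$. For a nonempty *uncertainty set* $U$ of rival profiles, define

$$\pi^{MAXMIN}=\sup_\beta\inf_{b\in U}\pi(\beta,b),\qquad \pi^{MINMAX}=\inf_{b\in U}\sup_\beta\pi(\beta,b).$$

A *randomized policy* is a distribution over bids, evaluated by its expected payoff at each fixed $b$. We take the auction rules to be measurable. A policy is *robust* if it maximizes the worst-case payoff over $U$.

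## 3. Robust Bidding Policies for Arbitrary Valuations

For $t\ge0$, the *profit-target bid* $\beta^t$ is given by $\beta^t(S)=v(S)-t$ for $S\ne\emptyset$. Let

$$\pi^*=\inf_{b\in U}\Pi(b),\qquad \beta^{RO}=\beta^{\pi^*}.$$

**Proposition 1.** *For every valuation $v$, nonempty uncertainty set $U$, and core-selecting rule,*

$$\pi^{MAXMIN}=\pi^{MINMAX}=\pi^*,$$

*and $\beta^{RO}$ is robust, also among randomized policies. Under arbitrary tie-breaking, the equalities still hold, and $\beta^t$ guarantees $t$ for every $0\le t<\pi^*$.*

This contains the optimal values in Propositions 5–7 of NPX. The bidder does not choose a target bundle. She asks for the same profit on every bundle and lets the auctioneer choose.

**Example 1.** There are two items, and bidder 1 values every nonempty bundle at 10. One rival bids $x$ for the first item and another bids $12-x$ for the second, where $x\in[0,12]$ is unknown. Each item can cost 12, so no fixed target guarantees a profit. Yet $\pi^*=4$, and bidding 6 on every nonempty bundle guarantees it. □

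**Remark 1.** If $U$ is a polytope, then

$$\pi^*=\min_X\ \min\{z-b(X):\ b\in U,\ z\ge v(X_1')+b(X')\text{ for all allocations }X'\},$$

where $X$ ranges over the $n^m$ allocations among the rivals and $b(X)$ is the rivals' total bid. Each inner problem is a linear program. For fixed $m$, the policy is thus computable in polynomial time from a rational linear description of $U$.

## 4. Comparison with Truthful Reporting

### 4.1. Bounds at every realization

Shading has two effects under the nearest-VCG rule. It puts a floor under bidder 1's payoff, and it lowers the other winners' VCG surpluses, which moves the reference point. The second effect can help or hurt her.

**Proposition 2.** *Consider the nearest-VCG rule, any $v$ and $b$, and $0<t\le\Pi(b)$. If at most $k$ bidders win when bidder 1 reports truthfully, then*

$$-\frac{\sqrt k-1}{4}\,t\ \le\ \pi(\beta^t,b)-\pi(v,b)\ \le\ \max\Big\{1,\frac{\sqrt k+1}{4}\Big\}\,t.\tag{3}$$

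*If $k\le3$, the left-hand side can be replaced by zero.*

**Corollary 1.** *Under the nearest-VCG rule, at every $b\in U$ at which truthful reporting produces at most $k$ winners,*

$$\pi(\beta^{RO},b)\ \ge\ \max\Big\{\pi^*,\ \frac{4}{\sqrt k+3}\,\pi(v,b)\Big\}.$$

*If $k\le3$, then $\pi(\beta^{RO},b)\ge\max\{\pi^*,\pi(v,b)\}$.*

One can always take $k=\min\{n,m\}$. In particular, with three items the robust policy is never worse than truthful reporting on $U$, whatever the valuation and the number of rivals.

**Remark 2.** The possible loss comes from the VCG reference point. Under the minimum-revenue rule that selects the payments nearest to the winning bids, $\pi(\beta^{RO},b)\ge\pi(v,b)$ on $U$ for any number of winners (see A.2). Markakis and Tsikiridis (2019) prove the corresponding monotonicity for single-parameter bidders.

### 4.2. No robust policy does better

Robust policies are usually not unique, so one might hope to avoid the loss by inflating other bids or by randomizing. This is impossible in general.

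**Proposition 3.** *Consider the nearest-VCG rule and a perfect square $k\ge4$. There are an auction with $k$ items and single-minded bidders, a polytope $U$ with $\pi^*>0$, and a realization $\hat b\in U$ such that every robust policy, deterministic or randomized, earns exactly*

$$\pi(v,\hat b)-\frac{\sqrt k-1}{4}\,\pi^*$$

*at $\hat b$. For $k\ge9$, this amount equals $\pi^*$, and $\pi(v,\hat b)=\frac{\sqrt k+3}{4}\pi^*$.*

For any $k\ge4$, the largest unavoidable loss with at most $k$ winners, in units of $\pi^*$, therefore lies between $(\lfloor\sqrt k\rfloor-1)/4$ and $(\sqrt k-1)/4$.

**Example 2.** For $k=4$, the construction has $\pi^*=4$. At $\hat b$, the minimum-revenue core is a segment with direction $(1,1,-1,-1)$. Under truthful reporting, the reference point is $(8,16,12,12)$ and the payoffs are $(8,8,8,8)$. Every robust policy lowers bidder 2's VCG surplus from 16 to 12, and the payoffs become $(7,7,9,9)$. Bidder 1 loses because her payoff moves together with bidder 2's. □

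### 4.3. The largest gain from shading

**Proposition 4.** *For every perfect square $k\ge16$, there is an auction with $k$ items and single-minded bidders in which*

$$\pi(\beta^t,b)-\pi(v,b)=\frac{\sqrt k+1}{4}\,t$$

*for all sufficiently small $t>0$. There is also such an auction with ten items in which the difference is $36t/35$. Both statements hold under the nearest-VCG rule and under the rule that projects the VCG point onto the whole core.*

For a single-minded winner, this difference is the fall in her price when she lowers her bid by $t$. The conjecture of Abhishek and Hajek (2012) is therefore false, and no constant bounds the slope. For the nearest-VCG rule, Propositions 2 and 4 give the exact threshold: the slope is at most one with nine or fewer winners, and it can exceed one with ten.

## 5. Guarantees Beyond the Worst Case

A bidder may want a guarantee that improves when competition is weak. For a random target $T\ge0$, define

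$$g_T(x)=\mathbb E[T\,\mathbb 1_{T\le x}].$$

**Proposition 5.**

1. *Under every core-selecting rule, $\mathbb E\,\pi(\beta^T,b)\ge g_T(\Pi(b))$ for all $b$.*
2. *Consider any minimum-revenue rule, with $n\ge4$, $m\ge3$, and $V=\max_{|S|=m-2}v(S)>0$. For every randomized policy $\beta$, there is a random target $T$ such that*

$$\inf_{b:\ \Pi(b)=x}\mathbb E\,\pi(\beta,b)\le g_T(x)\qquad\text{for all }x\in[0,V].$$

**Corollary 2.** *Suppose $0<\ell\le\Pi(b)\le h$ on $U$, and let $\ell'=\max\{\ell,h/e\}$. Under every core-selecting rule, there are two random targets whose expected payoffs at every $b\in U$ are at least*

$$\frac{\Pi(b)}{1+\ln(h/\ell)}\qquad\text{and}\qquad \Pi(b)-\ell'\ln(h/\ell'),$$

*respectively. Under the assumptions of Proposition 5(2), if $h\le V$ and $U=\{b:\ell\le\Pi(b)\le h\}$, no policy has a better worst-case ratio or a smaller worst-case regret.*

No bid earns more than $\Pi(b)$. The same ratio and regret bounds therefore hold relative to expected-payoff maximization under any prior on $U$.

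## 6. Concluding Remarks

Worst-case optimal bidding in a core-selecting auction reduces to one number, the worst-case VCG payoff. Under the nearest-VCG rule, securing that payoff costs nothing relative to truthful reporting when there are at most three winners. With more winners, the unavoidable loss at other realizations can grow like the square root of their number.

We have not determined the exact loss for non-square $k\ge5$. Our method for computing $\pi^*$ is efficient only for a fixed number of items. The position auctions that NPX also study lie outside our analysis.

## References

Abhishek V, Hajek B (2012) On the incentive to deviate in core selecting combinatorial auctions. arXiv:1209.2131.

Ausubel LM, Milgrom P (2002) Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1(1).

Beck M, Ott M (2013) Incentives for overbidding in minimum-revenue core-selecting auctions. Working paper.

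Bergemann D, Schlag KH (2008) Pricing without priors. *Journal of the European Economic Association* 6(2-3):560–569.

Bernheim BD, Whinston MD (1986) Menu auctions, resource allocation, and economic influence. *Quarterly Journal of Economics* 101(1):1–31.

Bosshard V, Seuken S (2020) The cost of simple bidding in combinatorial auctions. arXiv:2011.12237.

Bosshard V, Wang Y, Seuken S (2018) Non-decreasing payment rules for combinatorial auctions. *Proceedings of IJCAI*. Also arXiv:2206.03857.

Day R, Cramton P (2012) Quadratic core-selecting payment rules for combinatorial auctions. *Operations Research* 60(3):588–603.

Day R, Milgrom P (2008) Core-selecting package auctions. *International Journal of Game Theory* 36(3-4):393–407.

Erdil A, Klemperer P (2010) A new payment rule for core-selecting package auctions. *Journal of the European Economic Association* 8(2-3):537–547.

Eren SS, Maglaras C (2010) Monopoly pricing with limited demand information. *Journal of Revenue and Pricing Management* 9:23–48.

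Fritsch R, Lee Y, Meier A, Wang Y, Wattenhofer R (2022) Understanding the relationship between core constraints and core-selecting payment rules in combinatorial auctions. arXiv:2204.11708.

Kasberger B, Schlag KH (2024) Robust bidding in first-price auctions: How to bid without knowing what others are doing. *Management Science* 70(7):4219–4235.

Kumar R, Mouchtaki O (2025) Prior-independent bidding strategies for first-price auctions. arXiv:2502.09907.

Markakis E, Tsikiridis A (2019) On core-selecting and core-competitive mechanisms for binary single-parameter auctions. *Proceedings of WINE*.

Nguyen V, Pekeč S, Xu C. Beyond truthful reporting: Robust strategies for worst-case payoff maximization in large markets. *Information Systems Research*, doi:10.1287/isre.2025.2127. Result numbers refer to the manuscript version.

Syrgkanis V, Tardos É (2013) Composable and efficient mechanisms. *Proceedings of STOC*.

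## Appendix: Proofs

### A.1. Proposition 1

By (1), every bid satisfies

$$\pi(\beta,b)\le v(S_1)-P_b(S_1)\le\Pi(b).\tag{4}$$

Also by (1), $\beta^t$ earns at least $t$ if it wins a nonempty bundle, and zero otherwise.

Let $0<t\le\Pi(b)$. A maximizer $S$ of $v-P_b$ is nonempty and satisfies $\beta^t(S)-P_b(S)=\Pi(b)-t\ge0$. Hence it maximizes $\beta^t-P_b$, and bidder 1 wins a nonempty bundle. If $t<\Pi(b)$, the empty bundle is not a maximizer, so she wins under any tie-breaking. Including the trivial case $t=0$, we obtain

$$\pi(\beta^t,b)\ge t\,\mathbb 1_{t\le\Pi(b)}\qquad\text{for all }t\ge0.\tag{5}$$

Taking $t=\pi^*$ and using (4) gives $\pi^*\le\pi^{MAXMIN}\le\pi^{MINMAX}\le\pi^*$. Inequality (4) also bounds every randomized policy. Under arbitrary tie-breaking, let $t\uparrow\pi^*$, or take $t=0$ if $\pi^*=0$. □

### A.2. Proposition 2, Corollary 1, and Remark 2

Let $w,\Delta,\mathcal C$ refer to the truthful bid, and let $w^t,\Delta^t,\mathcal C^t$ refer to $\beta^t$.

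*The core after shading.* For a coalition $C\ni1$, we have $w^t(C)=\max\{w(C)-t,\ w(C\setminus1)\}$. Other coalition values do not change. Since $t\le\Pi(b)=\Delta(1)$, we have $w^t(N)=w(N)-t$. Thus

$$\Delta^t(L)=\begin{cases}\Delta(L)-t,&1\in L,\\ \min\{\Delta(L),\ \Delta(L\cup1)-t\},&1\notin L.\end{cases}$$

For $z\in\mathcal C$ with $z_1\ge t$ and $1\notin L$, the inequality $z(L)\le\Delta(L\cup1)-t$ is automatic. Therefore

$$te_1+\mathcal C^t=\mathcal C':=\{z\in\mathcal C:z_1\ge t\}.$$

Let $r=(\Delta(j))_j$ and $r'=te_1+(\Delta^t(j))_j$. Monotonicity of $\Delta$ gives

$$r_1'=r_1,\qquad 0\le r_j-r_j'\le t\quad\text{for all }j.\tag{6}$$

Let $F$ and $F'$ be the sets of maximizers of $z(N)$ over $\mathcal C$ and $\mathcal C'$. Let $y$ be the projection of $r$ onto $F$, and $y'$ the projection of $r'$ onto $F'$. Bidder 1 wins a nonempty bundle under both bids, so $\pi(v,b)=y_1$ and $\pi(\beta^t,b)=y_1'$.

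Let $J$ be the set of winners under truthful reporting. Then $1\in J$ and $|J|\le k$. For $j\notin J$ we have $\Delta(j)=0$, so all these vectors vanish outside $J$. We work in $\mathbb R^J$.

*The two-sided bound.* If $y_1\le t$ and $y_1'=t$, then $0\le y_1'-y_1\le t$, and all claims hold. Otherwise, one of the following applies.

- If $y_1>t$, then $y\in F\cap\mathcal C'$. Hence $F'=F\cap\mathcal C'$, and this set contains both $y$ and $y'$.
- If $y_1'>t$, the constraint $z_1\ge t$ is slack at $y'$. By convexity, $y'$ maximizes $z(N)$ over all of $\mathcal C$, so again $F'=F\cap\mathcal C'$. For the same reason, $y'$ is the projection of $r'$ onto all of $F$.

In either case, $x=y'-y$ satisfies $x(J)=0$. The optimality conditions for the projections give $\langle r-y,x\rangle\le0\le\langle r'-y',x\rangle$. Consequently,

$$\|x\|^2\le\langle r'-r,x\rangle.\tag{7}$$

Put $\gamma=r'-r+\frac t2\mathbf 1$. Since $x(J)=0$, inequality (7) says that $\|x\|^2\le\langle\gamma,x\rangle$. By (6), $\gamma_1=t/2$ and $|\gamma_j|\le t/2$ for all $j$. Completing the square,

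$$(x_1-t/4)^2\le\|x-\gamma/2\|^2\le\|\gamma\|^2/4\le kt^2/16.$$

This proves (3).

*At most three winners.* Suppose $|J|\le3$ and $y_1>y_1'$. Then $y_1>t$, so $F'=F\cap\mathcal C'$ and $y_j<y_j'$ for some $j\in J$.

Every nonempty proper subset of $J$ is a singleton or the complement of one. Hence $F$ is defined by a fixed coordinate sum and bounds on individual coordinates. For small $\epsilon>0$, it follows that

$$y-\epsilon(e_1-e_j)\in F,\qquad y'+\epsilon(e_1-e_j)\in F',$$

because each coordinate of these points lies between the corresponding coordinates of $y$ and $y'$. The two optimality conditions and (6) now give

$$r_j-y_j\ \le\ r_1-y_1\ <\ r_1'-y_1'\ \le\ r_j'-y_j'\ <\ r_j-y_j,$$

a contradiction. This completes the proof of Proposition 2.

*Corollary 1.* If $\pi^*=0$, then $\beta^{RO}=v$. Otherwise, apply Proposition 2 with $t=\pi^*\le\pi(\beta^{RO},b)$ to get

$$\pi(v,b)\le\pi(\beta^{RO},b)+\frac{\sqrt k-1}{4}\pi^*\le\frac{\sqrt k+3}{4}\,\pi(\beta^{RO},b).$$

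The claim for $k\le3$ is immediate.

*Remark 2.* For this rule, the reference points are $r=0$ and $r'=te_1$. The case distinction and the derivation of (7) do not depend on the reference points. Now (7) reads $\|x\|^2\le tx_1$, so $x_1\ge0$. □

### A.3. Test markets

The remaining proofs use markets with prescribed core constraints, in which bounded inflation of bidder 1's other bids has no effect.

Let $K=\{1,\dots,k\}$ with $k\ge3$. Partition $M$ into a nonempty bundle $G$ and single items labeled $2,\dots,k$. For $L\subseteq K$, let $M_L$ consist of the items in $L\setminus1$, together with $G$ if $1\in L$.

A *test market* is specified by $V,H>0$, a list of nonempty sets $L\subseteq K$, and a number $D_L\ge0$ for each listed set. The rivals bid as follows.

- Each *local* rival $j\in\{2,\dots,k\}$ bids $H$ on item $j$.
- For each listed $L$, a *challenger* outside $K$ bids $V\mathbb 1_{1\in L}+H|L\setminus1|-D_L$ on $M_L$.

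All other rival bids are zero. The challengers may be distinct or may coincide. Extending bids to supersets would not change any coalition value. We require that the bids be nonnegative, that some listed set contain 1, and that

$$D:=\min\{D_L:L\text{ listed},\ 1\in L\}\le V.$$

Then $W_b(M)=(k-1)H+V-D$. Removing a nonempty subset of $G$ leaves the rivals with $(k-1)H$. Removing one of the items $2,\dots,k$ leaves them with at most $(k-2)H+V-D$. Hence

$$P_b(S)=V-D\ \text{ if }\emptyset\ne S\subseteq G,\qquad P_b(S)\ge H\ \text{ if }S\not\subseteq G.\tag{8}$$

For an arbitrary bid $\beta$, define

$$\beta_G=\max_{\emptyset\ne S\subseteq G}\beta(S),\qquad \tau=V-\beta_G,\qquad \eta=\max_S\beta(S)-\beta_G.$$

Let $Q$ be the set of $u\ge0$ that vanish outside $K$ and satisfy $u(L)\le D_L-\tau\mathbb 1_{1\in L}$ for every listed $L$.

**Lemma 1.** *Suppose $\tau\le D$ and $H>V+\eta$. Then bidder 1 wins a nonempty subset of $G$ on which she bids $\beta_G$. Moreover, $\mathcal C\subseteq Q$, and every $u\in Q$ with $u(K\setminus1)\le H-V-\eta$ belongs to $\mathcal C$.*

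*Proof.* By (8), the maximum of $\beta-P_b$ over nonempty subsets of $G$ is $D-\tau\ge0$. For $S\not\subseteq G$,

$$\beta(S)-P_b(S)\le\beta_G+\eta-H<\beta_G-V\le D-\tau.$$

This proves the first claim and gives $w(N)=\beta_G+(k-1)H$. This value is attained by the bidders in $K$, so core vectors vanish outside $K$.

For a listed $L$, give $M_L$ to its challenger, give each local outside $L$ her item, and, if $1\notin L$, give bidder 1 her best subset of $G$. This allocation uses no member of $L$ and has value $w(N)-D_L+\tau\mathbb 1_{1\in L}$. Thus $\mathcal C\subseteq Q$.

Now let $u\in Q$ with $u(K\setminus1)\le H-V-\eta$. Note that $u_1\le D-\tau\le\beta_G$. Take any allocation, and let $Z$ be the set of members of $K$ who receive nothing. It suffices to show that the *deficit*, $w(N)$ minus the allocation's value, is at least $u(Z)$. We may assume that rivals receive only the bundles named in the construction, since discarding any other rival bundle preserves the value and can only enlarge $Z$.

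Suppose first that one of the items $2,\dots,k$ goes to no rival. The rivals' accepted bids then total at most $V+(k-2)H$.

- If $1\notin Z$, the deficit is at least $H-V-\eta\ge u(K\setminus1)\ge u(Z)$.
- If $1\in Z$, the deficit is at least $\beta_G+H-V\ge u(K)\ge u(Z)$.

Suppose next that all these items go to rivals. The listed sets $L_i$ whose bids are accepted are disjoint. Let $\Lambda$ be their union, so that $Z\setminus1=\Lambda\setminus1$.

- If $1\in\Lambda$, then $Z=\Lambda$, and the deficit is $\sum_iD_{L_i}-\tau\ge u(Z)$.
- If $1\notin\Lambda$, bidder 1 receives a possibly empty subset of $G$. The deficit is at least $\sum_iD_{L_i}+\beta_G\mathbb 1_{1\in Z}\ge u(Z)$. □

The *star list with level $x$* consists of $\{1,2\}$ and $\{1,3\}$, each with $D_L=x$, and the singletons $\{j\}$ for $4\le j\le k$, each with $D_L=0$.

**Lemma 2.** *Consider the star list with level $x$, and suppose $\tau\le x$ and $H>V+\eta$. Every minimum-revenue rule gives*

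$$u_1\le\max\Big\{0,\ x-\tau-\frac{H-V-\eta}{2}\Big\}.$$

*Proof.* Let $z=x-\tau$ and $\epsilon=\min\{z,(H-V-\eta)/2\}$. By Lemma 1, the core contains $(z-\epsilon,\epsilon,\epsilon,0,\dots,0)$, so the selected point has $u(N)\ge z+\epsilon$. Adding the listed constraints gives $u(N)\le2z-u_1$. Hence $u_1\le z-\epsilon$. □

For the second type of list, partition $K\setminus1$ into nonempty sets $A$ and $B$ of sizes $n_A$ and $n_B$, and fix an integer $a$ with $1\le a<n_B$. The *balanced sets* are the sets $\{1\}\cup B'$ with $B'\subseteq B$ and $|B'|=a$, together with their complements in $K$. We write $(z_1;z_A;z_B)$ for a vector in $\mathbb R^K$ that is constant on $A$ and on $B$. Put

$$d=\Big(a;\ \frac{n_B-a}{n_A};\ -1\Big).$$

Then $d(K)=0$, and $d(L)=0$ for every balanced $L$.

**Lemma 3.** *Suppose that $\mathcal C=Q$ and that every balanced set is listed with $D_L=Y|L|$. Suppose that $r=\tau e_1+(\Delta(j))_{j\in K}$ is constant on $A$ and on $B$, and that*

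$$y=Y\mathbf 1+\frac{\langle r,d\rangle}{\|d\|^2}\,d$$

*belongs to $\tau e_1+Q$. Then the nearest-VCG rule selects $y-\tau e_1$.*

*Proof.* Balanced sets come in complementary pairs. Hence each $z\in\tau e_1+Q$ has $z(K)\le Yk$, with equality exactly when all balanced constraints are tight. The point $y$ attains equality.

Let $z$ be any other such point, and put $\xi=z-y$. Then $\xi_1+\xi(B')=0$ for every $a$-element set $B'\subseteq B$. Because $1\le a<n_B$, the vector $\xi$ is constant on $B$, say equal to $-\theta$. It follows that $\xi_1=a\theta$ and $\xi(A)=(n_B-a)\theta$. Since $r-y$ is constant on $A$ and on $B$,

$$\langle r-y,\xi\rangle=\theta\,\langle r-y,d\rangle=0.$$

Therefore $\|r-z\|^2=\|r-y\|^2+\|\xi\|^2$. □

When $\mathcal C=Q$, equation (2) lets us read the reference point from the list:

$$\Delta(j)=\min\{D_L-\tau\mathbb 1_{1\in L}:\ L\text{ listed},\ j\in L\}.\tag{9}$$

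### A.4. Proposition 3

*Construction.* Write $k=s^2$, and set

$$a=s-1,\qquad n_A=\frac{s(s-1)}2,\qquad n_B=\frac{(s+2)(s-1)}2.$$

Then $1+n_A+n_B=k$, $d=(s-1;1;-1)$, and $\|d\|^2=4n_A$. Let $Y=8$ if $s=2$ and $Y=s+3$ if $s\ge3$. Let $\rho=sY/(s+2)$. These choices give

$$n_B\rho=n_AY,\qquad 1\le\rho\le Y,\qquad Y+\rho\le sY-4,\qquad Y-(s-1)\ge4.\tag{10}$$

Let $G$ be a single item, labeled 1. Bidder 1 values bundles containing it at $V=kY$ and other bundles at zero. Define three test markets.

- The market $b^0$ has $H=1$ and lists only $\{1\}$, with $D_L=4$.
- The market $b^1$ has $H=3kY+k$ and the star list with level 4.
- The market $\hat b$ has $H=3kY+k$ and the following list.

| Listed set $L$ | $D_L$ |
|---|---|
| each balanced set | $Y\lvert L\rvert$ |
| $\{1\}$ | $Y$ |
| $\{1,i\}$ for $i\in A$ | $2Y$ |
| $\{j\}$ for $j\in B$ | $Y+\rho$ |

Use one challenger for each set that appears in any of the three lists. She bids zero in a market where her set is not listed. Let $U$ be the convex hull of $b^0$, $b^1$, and $\hat b$.

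At any $b\in U$, the locals bid a common amount $H'$, and the challenger's bid on $M_L$ is at most $(V-4)\mathbb 1_{1\in L}+H'|L\setminus1|$. Indeed, these linear conditions hold in all three markets. Thus $P_b(\{1\})\le V-4$ and $\Pi(b)\ge4$. In $b^0$,

$$P_{b^0}(S)=(V-4)\mathbb 1_{1\in S}+|S\setminus1|,$$

so $\Pi(b^0)=4$. By (8), also $\Pi(b^1)=4$. Hence $\pi^*=4$.

*Robustness determines the bid on item 1.* By (4), a robust policy almost surely submits a bid $\beta$ that earns exactly 4 at both $b^0$ and $b^1$. Fix such a bid.

At $b^0$, it must win $\{1\}$, the only bundle with $v(S)-P_{b^0}(S)\ge4$. Therefore

$$\beta(S)-P_{b^0}(S)\le\beta(\{1\})-(V-4)\qquad\text{for all }S.$$

Taking $S=\emptyset$ gives $\tau\le4$. Since $P_{b^0}(S)\le V-4+k-1$, we also get $\eta\le k-1$.

Lemmas 1 and 2 now apply at $b^1$, where her payoff is $\tau+u_1$. If $\tau<4$, Lemma 2 gives $u_1<4-\tau$, a contradiction. So $\tau=4$.

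*Payoffs at $\hat b$.* The truthful bid has $\tau=\eta=0$, and $\beta$ has $\tau=4$ and $\eta\le k-1$. In both cases $\tau\le D=Y$, and all coordinates are at most $2Y$ on $Q$. Thus $u(K\setminus1)\le2kY\le H-V-\eta$ on $Q$, and Lemma 1 gives $\mathcal C=Q$. By (9) and (10),

$$r=(Y;\ 2Y-\tau;\ Y+\rho),\qquad \langle r,d\rangle=n_A(Y-\tau)-n_B\rho=-n_A\tau.$$

The point in Lemma 3 is therefore $y=Y\mathbf 1-(\tau/4)d$.

For $\tau=0$, this is $Y\mathbf 1$, which lies in $Q$. For $\tau=4$, it is $(Y-s+1;\ Y-1;\ Y+1)$. This point satisfies the balanced constraints with equality. By (10), it satisfies the other listed constraints and has $y_1\ge4$, so it lies in $4e_1+Q$.

By Lemma 3, truthful reporting earns $Y$, while $\beta$ earns $Y-(s-1)$. The loss is $s-1=(\sqrt k-1)\pi^*/4$. For $s\ge3$, the two payoffs are $s+3$ and $4$. □

### A.5. Proposition 4

Choose $a,n_A,n_B$ as in A.3 with $n_A+n_B-a\ge a+1$, so that every balanced set has at least $a+1$ elements. Let $G$ be a single item, for which bidder 1 is single-minded with value $V=k$. Let $H=2k$, and use distinct challengers. List each balanced set with $D_L=|L|$, and each singleton in $A$ with $D_L=a+1$.

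The bid $\beta^t$ has $\tau=t$ and $\eta=0$ for small $t\ge0$. Since $u(K)\le k$ on $Q$, Lemma 1 gives $\mathcal C=Q$. By (9), $r=(a+1;\ a+1;\ a+1-t)$, so the point in Lemma 3 is

$$y=\mathbf 1+\frac{n_Bt}{\|d\|^2}\,d.$$

It satisfies the balanced constraints with equality, and all other constraints are strictly slack at $t=0$. Hence $y\in te_1+Q$ for small $t$, and

$$\pi(\beta^t,b)-\pi(v,b)=\frac{a\,n_B}{\|d\|^2}\,t.$$

For $k=s^2$ with $s\ge4$, take

$$a=s+1,\qquad n_A=\frac{(s+1)(s-2)}2,\qquad n_B=\frac{s(s+1)}2.$$

Then $n_A+n_B-a=(s+1)(s-2)\ge a+1$ and $\|d\|^2=2s(s+1)$, so the coefficient is $(s+1)/4$.

For $k=10$, take $(a,n_A,n_B)=(4,3,6)$. Then $n_A+n_B-a=5=a+1$ and $\|d\|^2=70/3$, so the coefficient is $36/35$.

It remains to consider projection onto the whole core. Let $f=(1;0;a/n_B)$, the average of the indicator vectors of the sets $\{1\}\cup B'$. Then $\mathbf 1-f$ is the average for their complements. The vector $\nu=r-y$ is constant on $A$ and on $B$ and is orthogonal to $d$. Hence

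$$\nu=\nu_1f+\nu_A(\mathbf 1-f).$$

At $t=0$ we have $\nu=a\mathbf 1$, so both coefficients are positive for small $t$. Thus $r-y$ is a nonnegative combination of the outward normals of constraints that are tight at $y$. It follows that $y$ is also the projection of $r$ onto all of $te_1+Q$. □

### A.6. Proposition 5

Part 1 follows by taking expectations in (5).

For part 2, choose $G$ with $|G|=m-2$ and $v(G)=V$. Let $b^{x,H}$ be the test market with $k=3$, the star list with level $x$, and a single challenger. Any further rivals bid zero. By (8), $\Pi(b^{x,H})=x$ whenever $H\ge v(M)$.

Fix a realized bid $\beta$, and let $H$ be sufficiently large for this bid.

- If $\tau>x$, then $\beta(S)<P_{b^{x,H}}(S)$ for every nonempty $S$, and she earns zero.
- If $\tau\le x$, Lemmas 1 and 2 show that she wins a subset of $G$ and has $u_1=0$. She pays $\beta_G$ and earns at most $\tau$.

Set $T=\max\{\tau,0\}$, which depends on $\beta$ but not on $x$. In both cases,

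$$\limsup_{H\to\infty}\pi(\beta,b^{x,H})\le T\,\mathbb 1_{T\le x}.$$

Payoffs are bounded above by $v(M)$. The reverse Fatou lemma, applied along integer $H$, gives $\limsup_H\mathbb E\,\pi(\beta,b^{x,H})\le g_T(x)$. □

### A.7. Corollary 2

Let $\kappa=1/(1+\ln(h/\ell))$. Give $T$ an atom of mass $\kappa$ at $\ell$ and density $\kappa/t$ on $(\ell,h]$. Then $g_T(x)=\kappa x$ on $[\ell,h]$.

For regret, give $T$ density $1/t$ on $(\ell',h]$ and its remaining mass at $\ell'$. Then $x-g_T(x)=\ell'\ln(h/\ell')$ on $[\ell',h]$. If $\ell\le x<\ell'$, then $\ell'=h/e$, and $x-g_T(x)\le h/e=\ell'\ln(h/\ell')$. Proposition 5(1) gives both guarantees.

For optimality, take any policy and the target $T$ supplied by Proposition 5(2). For $c\in[\ell,h]$, let $X$ be independent of $T$, supported on $[c,h]$, with $\Pr(X\ge x)=c/x$ there. Since $t\Pr(X\ge t)\le c$ for all $t\ge0$,

$$\mathbb E\,g_T(X)\le c,\qquad \mathbb E X=c\,(1+\ln(h/c)).$$

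If the policy guarantees a ratio $\kappa'$ on $U$, then $g_T(x)\ge\kappa'x$ on $[\ell,h]$, and taking $c=\ell$ gives $\kappa'\le\kappa$. If it guarantees regret at most $R$, then $g_T(x)\ge x-R$ on $[\ell,h]$, and taking $c=\ell'$ gives $R\ge\ell'\ln(h/\ell')$. □
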